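# The Iteration Complexity of Bound Minimization for Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes minimize their cooperative segmentation energy by a sequence of ordinary graph cuts. We determine how long this sequence can be for their thresholded square-root discount and their empty initial reference set. As in their model, edges outside the discounted classes keep a modular cost.

With two discounted classes, on an $N$-pixel grid of constant height with $O(N)$-bit weights, the worst case is $2^{\Theta(N)}$ iterations, and predicting one pixel of the output is PSPACE-hard. With one class of $m$ edges and an $L$-bit total weight, the worst case is $m^{(1\pm o(1))\log_2 L}$ when $L$ and $m$ are polynomially related. We also show that the delay is avoidable. If the reference set keeps all edges cut so far, at most $m+2$ graph cuts give a fixed point of the original iteration with the same approximation guarantee, for any number of classes with $m$ edges in total.

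## 1 Introduction

A minimum cut segments an image by balancing a data term against the weight of the object boundary [1]. This balance works against thin structures. Jegelka and Bilmes [2, 3] therefore group similar edges into classes and discount a boundary that draws heavily on one class. They optimize the resulting *cooperative cut* energy by *iterative bound minimization*: replace the energy by a modular upper bound that is tight at the current cut, minimize the bound, and repeat. The method was later extended to general constraints under the name MMin-I [4].

The quality of its solutions has been studied in detail [2, 4, 5, 6], but much less is known about its running time. Iyer, Jegelka and Bilmes prove a linear iteration bound for unconstrained problems [4, Theorem 5.3]. For constraints such as cuts, they analyze a truncated version that stops once the relative progress falls below a tolerance [4, Lemma 5.10]. They report that 5 to 10 iterations usually suffice, however small the tolerance. We know of no earlier superpolynomial lower bound for the full run.

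One might expect a polynomial bound at least for a fixed number of classes, since the energy can then be minimized almost exactly by other means [7, 8]. We show that there is no such bound. The reason is that the upper bound favors the edges of the current cut. This gives a pixel memory, and a change in the discount of a class controls when the memory can be overwritten. Two classes are enough to operate a clocked machine (Theorem 1). With a third class of threshold zero, exponentially many negligible improvements can be followed by a large one, so truncation may lose a factor $\Omega(\sqrt N)$ against the full run (Corollary 1). A single class gives quasi-polynomial behavior, and we determine the leading constant of the exponent (Theorems 2 and 3). All these lower bounds use weights of widely varying magnitude.

After fixing notation, we explain how to build signed networks from pixels. We then treat two classes and one class, and finish with a modified algorithm that needs only linearly many cuts (Theorem 4).

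### 1.1 Preliminaries, notation and definitions

A labeling of the pixels by 0 and 1 defines a cut $C\subseteq\mathcal E$. It consists of terminal edges and of the undirected inter-pixel edges whose ends disagree. We study the energy

$$E(C)=\mu(C)+\sum_i G_i\big(w(C\cap S_i)\big),\qquad 
G_i(z)=\begin{cases}z&z\le\theta_i,\\ \theta_i+\sqrt{z-\theta_i}&z>\theta_i.\end{cases}\tag{1}$$

The *discounted classes* $S_i$ are disjoint sets of inter-pixel edges. The nonnegative rational modular function $\mu$ covers the terminal edges and the undiscounted inter-pixel edges. The experiments of [2] use this form on the 8-neighbor grid, with $\theta_i=\vartheta\,w(S_i)$.

Throughout, class weights are positive integers and thresholds are nonnegative integers. Each $G_i$ is then concave on the integers, so $E$ is monotone and submodular. A *seed* is a pixel whose label is forced by a large terminal weight.

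### 1.2 Iterative bound minimization

Let $\rho_e(B)=E(B\cup\{e\})-E(B)$. Define the *base price* and the *surcharge* of an edge by

$$a(e)=\rho_e(\mathcal E\setminus\{e\}),\qquad 
c_B(e)=\begin{cases}0&e\in B,\\ \rho_e(B)-a(e)&e\notin B,\end{cases}$$

and extend both additively to sets. Surcharges are nonnegative and vanish outside the classes. The *prices* $a+c_B$ are the edge weights of [2, Algorithm 1] for the reference set $B$.

We start from $B_0=\emptyset$, as do all experiments in [2], and let $B_{t+1}$ be a minimum cut for $a+c_{B_t}$. A cut $B$ is a *fixed point* if it minimizes $a+c_B$, and the run stops at the first fixed point. A *move* is a step from $B_t$ to $B_{t+1}$ with $t\ge1$. Up to a constant, $a+c_B$ is an upper bound on $E$ that is tight at $B$ [9]. Every move therefore lowers $E$ strictly, and there are fewer than $2^N$ moves.

## 2 Networks of pixels

### 2.1 From graphs to grids

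It is convenient to construct instances on multigraphs. Order the inter-pixel edges as $e_1,\dots,e_M$. The *span* of a vertex is the interval from the index of its first edge to that of its last. The *width* is the largest number of spans that share an index.

**Lemma 1.** *An instance on a loopless multigraph with $M$ edges, no isolated vertices and width $p$ can be realized on the $2p\times2M$ 8-neighbor grid, with the same classes, runs and energies along the runs.*

*Proof.* Color the spans with $1,\dots,p$ so that intersecting spans get different colors. A vertex of color $r$ receives the region of pixels $(i,j)$ with $\lceil i/2\rceil=r$, with $\lceil j/2\rceil$ in its span, and with $i+j$ even. These regions are disjoint and diagonally connected.

For $e_k=uv$, the pixels with $\lceil j/2\rceil=k$ and $i+j$ odd form a diagonally connected path through all rows. It is horizontally adjacent to the regions of both $u$ and $v$. Add it to the region of $u$, and let one horizontal edge to the region of $v$ represent $e_k$.

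Put the data term of each vertex on one pixel of its region, and make all unused pixels seeds. Give edges inside a region a large modular weight, and all remaining edges weight zero. No price exceeds the weight of its edge, so no minimum cut splits a region or violates a seed. □

### 2.2 Signed interactions

A *network* is a set of binary nodes. Each node $v$ has a *field* $\phi_v=\kappa_v+\sum_{u\ne v}\kappa_{vu}u$. We say that $v$ *reads* $u$ if $\kappa_{vu}\neq0$. The *load* of $u$ is $\sum_v|\kappa_{vu}|$.

Cuts express only attractive interactions, so we double the variables, as in roof duality [11]. Node $v$ gets two *bits* $v'$ and $v''$, stored in two pixels whose labels are $v'$ and $1-v''$. Put

$$H=-\sum_v\kappa_v(v'+v'')-\sum_{\kappa_{vu}>0}\kappa_{vu}(v'u'+v''u'')-\sum_{\kappa_{vu}<0}\kappa_{vu}(v'u''+v''u').$$

In terms of pixel labels, every quadratic coefficient is nonpositive. Since $-2xy=|x-y|-x-y$ for binary $x,y$, the function $H$ is a nonnegative modular cut cost, up to a constant.

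A node is *settled* at $b$ if both its bits equal $b$. The formula for $H$ gives the following.

**Lemma 2.** *Raising one bit of $v$ from 0 to 1 changes $H$ by $-\phi_v$, evaluated on one bit of each node that $v$ reads, plus a term bounded in absolute value by the load of $v$. Readers settled at 0 do not contribute to that term.*

We attach class edges between bits and seeds. An *on-edge* of a bit is cut exactly when the bit is 1, and an *off-edge* exactly when it is 0. To identify minimum cuts, we only use that they cannot be improved by changing one bit.

## 3 Two classes

**Theorem 1.** *Fix a rational $0<\vartheta<1$. Consider energies (1) on 8-neighbor grids with $N$ pixels, a sufficiently large constant number of rows, $O(N)$-bit weights, and two discounted classes with $\theta_i=\vartheta w(S_i)$. The worst-case number of moves is $2^{\Theta(N)}$, and computing the output label of a given pixel is PSPACE-hard. Both statements hold for instances in which every minimum cut of the run is unique.*

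### 3.1 A counter and a memory

Fix a halting deterministic one-tape machine that decides a PSPACE-complete language in linear space and halts on its first cell. Encode its configurations cell by cell in $n$ bits, so that the first bit of a halting configuration indicates acceptance. Let $\xi$ be the initial configuration. One step is a map $F:\{0,1\}^n\to\{0,1\}^n$ that fixes halting configurations, and each output bit depends only on input bits within a bounded distance. The configuration $F^{2^n-1}(\xi)$ is halting.

Every node $v$ will have a *strength* $J_v>0$. A *literal* is a node $u$ or its negation $1-u$. There are three kinds of nodes:

- The *starter* $\sigma$ has the constant field $J_\sigma$.
- A *gate* $v=\lambda\wedge\lambda'$ on two literals has the field $J_v(2\lambda+2\lambda'-3)$.
- A *latch* $v$ with input literal $\lambda$ has the field $J_v(2\lambda-1)$. It also has a level and a class, 1 or 2.

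All Boolean expressions below are computed by circuits of boundedly many gates.

**The counter.** Level $j\in\{1,\dots,n\}$ has latches $y_{j,1},y_{j,2},y_{j,3}$ of classes $1,2,1$. The input of $y_{j,r}$ is $y_{j,r-1}$, where

$$y_{n,0}=\sigma,\qquad y_{j-1,0}=y_{j,0}\oplus y_{j,2}\quad(j\ge2).$$

Level $j$ is *idle* if its four values agree. It is in *stage* $r\in\{1,2,3\}$ if

$$y_{j,0}=\dots=y_{j,r-1}\ne y_{j,r}=\dots=y_{j,3}.$$

Each level has two *triggers*, which are gates that no node reads:

$$\tau_{j,1}=[\text{level }j\text{ in stage 1 or 3, level }j-1\text{ idle}],$$
$$\tau_{j,2}=[\text{level }j\text{ in stage 2, level }j-1\text{ idle}].$$

For $j=1$ the idleness condition is omitted. There are also two clock signals,

$$\psi_2=[\text{level 1 in stage 1 or 3}],\qquad \psi_1=\sigma\wedge\neg\psi_2.$$

**The memory.** For $l=1,\dots,n$ there are latches $X_l$ of class 1 and $Y_l$ of class 2, all of level 0. Each is read only by its *guard* gate,

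$$\hat X_l=X_l\wedge\psi_2,\qquad \hat Y_l=Y_l\wedge\psi_1.$$

The input of $X_l$ is $F_l(\hat Y)$, and the input of $Y_l$ is $\hat X_l\vee(\xi_l\wedge\neg\sigma)$.

### 3.2 Edge classes

We give the nodes distinct ranks, so that every node ranks below the nodes it reads, except that a guard ranks above its latch.

The $P=O(n)$ memory nodes get ranks $0,\dots,P-1$, with the guards on top. For a sufficiently large constant $h\ge5$, let $r_j=2P+jh$. The latches of level $j$ get ranks $r_j+2,r_j+1,r_j$, and $\sigma$ gets rank $r_n+3$. The ranks $r_j-h+3,\dots,r_j-1$ hold the gates for $y_{j-1,0}$, for the state of level $j$, and for the triggers of level $j+1$. For $j=1$ they also hold the triggers of level 1 and the clock signals.

Set

$$R=64,\quad k=R^{2h+8},\quad K=k^2R^{r_n+4},\quad J_v=KR^{\operatorname{rank}(v)},\quad J_j=KR^{r_j},$$

$$\alpha_0=KR^{P+1}/k,\qquad \alpha_j=R^3J_j/k,\qquad\beta_j=R^7J_j/k\quad(j\ge1).$$

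Both sequences increase, and substitution gives

$$2\sqrt{J_\sigma}\le\frac{\alpha_0}{R},\qquad \beta_j\le\frac{\alpha_{j+1}}R,\qquad \beta_j\le \frac{J_{\tau_{j,i}}}R,\qquad \frac{k\alpha_j^2}{\beta_j}=\frac{J_j}R,\qquad\frac{k\alpha_0^2}{\beta_1}\le\frac KR.\tag{2}$$

The modular part of the energy is $H$. The class edges are as follows.

- Each bit of a latch of level $j$ and class $i$ has $k$ on-edges and $k$ off-edges of weight $\alpha_j^2$ in $S_i$. We call them *anchors*. Every labeling cuts exactly half of the anchor weight of each class.
- The first bit of $\tau_{j,i}$ has an on-edge of weight $\beta_j^2$ in $S_i$.
- Each bit of $\sigma$ has an on-edge of weight $2J_\sigma$ in $S_1$.

Let $A$ be the total weight of these edges. Choose an integer $W^*=2^{O(n)}$ such that $\theta=\vartheta W^*$ is an integer, $\theta>A$ and $W^*-\theta>A^2$. Add to each class one edge between opposite seeds and one between equal seeds. Choose their weights so that $w(S_i)=W^*$, and so that the first of them together with half of the anchors weighs exactly $\theta$.

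The base prices of all anchor, trigger and starter edges now sum to at most $A/\sqrt{W^*-\theta}\le1$. In a cut $B$, the excess $z_i=w(B\cap S_i)-\theta$ is the weight of the cut trigger and starter edges of $S_i$. An uncut edge of weight $w$ in $S_i$ has price $\sqrt{z_i+w}-\sqrt{z_i}$, which satisfies

$$\sqrt w-\sqrt{z_i}\ \le\ \sqrt{z_i+w}-\sqrt{z_i}\ \le\ \min\{\sqrt w,\ w/\sqrt{z_i}\}.\tag{3}$$

### 3.3 The run

Call a cut *regular* if all nodes are settled and at most one trigger is 1. A latch of class $i$ is then *open* if $\tau_{j,i}=1$ for some $j$ at least its level, and *closed* otherwise. For the reference set $\emptyset$, we call every latch open.

**Lemma 3.** *Let $B$ be empty or regular. Every minimum cut for $a+c_B$ has these properties.*

1. *The starter is settled at 0 if $B=\emptyset$, and at 1 otherwise.*
2. *A gate with an input settled at 0 is settled at 0. A gate with both inputs settled at 1 is settled at 1, unless it is a trigger and $B=\emptyset$.*
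3. *A closed latch is settled at its value in $B$.*
4. *An open latch is settled at the value of its input, provided that the input is settled and that its guard, if it has one, is settled at 0.*

*Proof.* We apply Lemma 2 to each bit. Readers of lower rank contribute at most $4J_v/(R-1)<J_v/15$ to the load of $v$.

For the starter, an on-edge has price $2J_\sigma$ if $B=\emptyset$, and at most $\sqrt{2J_\sigma}\le J_\sigma/2$ otherwise. Comparing with the field $J_\sigma$ gives the first claim.

In either case of the second claim, the field has the required sign and magnitude at least $J_v$. The on-edge of a trigger can only favor 0. For regular $B$, its price is at most $\beta_j\le J_v/R$.

For a closed latch of level $j$ and class $i$, (2) gives $\sqrt{z_i}\le2\alpha_j/R$. By (3), changing a bit from its old value raises the price of the cut anchors by at least $k\alpha_j(1-2/R)-1\ge k\alpha_j/2$. Field and load together are at most $2R^2J_j$ in the counter, and at most $5KR^{P-1}$ in the memory. In both cases this is less than $k\alpha_j/2$.

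For an open latch, changing a bit alters the price of the cut anchors by zero if $B=\emptyset$. Otherwise it alters that price by at most $J_v/R+1\le J_v/2$, by (2) and (3). The guard contributes nothing, so the field $\pm J_v$ decides. □

*Proof of Theorem 1.* Apply Lemma 3 to $B_0=\emptyset$, in order of decreasing rank. In $B_1$ the starter and all counter latches are 0, and all levels are idle. The triggers, clock signals and guards are 0. Thus $Y=\xi$, and all nodes are settled.

In the first move all latches are closed and $\sigma$ becomes 1. This changes every $y_{j,0}$, so all levels enter stage 1.

Say that the counter is *active at $j$* if the levels below $j$ are idle and every other level is in some stage. Let level $j$ be in stage $r$. Exactly one trigger is then 1, the one of level $j$ whose class is that of $y_{j,r}$. Lemma 3 determines the next cut as follows.

*Class 1 move ($r=1$ or $3$).* The latches of class 2 keep their values, and hence so do all $y_{j',0}$. The only counter latch that changes is $y_{j,r}$, so level $j$ enters stage 2 or becomes idle. Afterwards level 1 is idle or in stage 2, so $\psi_2=0$ and $\psi_1=1$. Hence $\hat X=0$ and $\hat Y=Y$, and the open latches $X$ take the value $F(Y)$.

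*Class 2 move ($r=2$).* The latches of class 1 keep their values. The only counter latch that changes is $y_{j,2}$. Level $j$ enters stage 3, and all lower levels enter stage 1. Now $\psi_2=1$ and $\psi_1=0$. Hence $\hat Y=0$ and $\hat X=X$, and the open latches $Y$ take the value $X$.

In both cases all nodes are settled at determined values, so the minimum cut is unique. The counter is again active at some level, or entirely idle. In particular, the new cut is regular.

Suppose that the levels $1,\dots,j$ have just entered stage 1. The levels below $j$ run until they are idle, level $j$ makes two moves, the lower levels run again, and level $j$ makes a third move. The number of moves satisfies $T_j=2T_{j-1}+3$ with $T_0=0$, so $T_n=3(2^n-1)$. Exactly $2^n-1$ of these moves have class 2, and each directly follows a move of class 1. The counter therefore becomes idle with $Y=F^{2^n-1}(\xi)$. All latches are then closed, so the cut is a fixed point, and $Y_1$ tells whether the machine accepts.

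The multigraph has $O(n)$ edges with $O(n)$-bit weights. List them level by level and then memory cell by memory cell, placing each interaction with its reader. Apart from the seeds and the pixels of $\sigma,\psi_1,\psi_2$, each vertex meets only boundedly many consecutive groups of bounded size. The width is thus constant, and Lemma 1 gives a grid of constant height with $N=O(n)$. □

### 3.4 Early stopping

The moves above make very little progress. Nevertheless, a large improvement can be made to wait for the last of them.

**Corollary 1.** *In the setting of Theorem 1, allow a third class with threshold zero. There is a constant $\varepsilon>0$ such that:*

1. *It is PSPACE-hard to approximate the energy of the output within a factor $\varepsilon\sqrt N$.*
2. *For infinitely many $N$, there is an instance on which the first $2^{\varepsilon N}$ moves together lower the energy by a fraction at most $2^{-\varepsilon N}$, while the remaining moves lower it by a factor at least $\varepsilon\sqrt N$.*

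*Proof.* Add to the memory a gate $g_0=\sigma\wedge[\text{level }n\text{ idle}]\wedge\hat Y_1$, and give its first bit an on-edge of weight 1 in $S_3$. This edge has price at most 1, so Lemma 3 still holds. The gate becomes 1 only at the last move of the counter, and exactly if the machine accepts.

Add single pixels $g_1,\dots,g_p$. For $r<p$, pixel $g_r$ pays $\frac34 2^r$ for label 0 and has an edge of weight $4^r$ in $S_3$ to a seed of label 0. Pixel $g_p$ pays $\frac34n2^p$ for label 0 and has $n$ such edges of weight $4^p$.

While no edge of $S_3$ is cut, an edge of $g_r$ has price $2^r$, so these pixels stay 0. If $g_0,\dots,g_{r-1}$ are 1 and $g_r$ is 0, that price is at most $(\sqrt5-1)2^{r-1}<\frac342^r$. So in a fixed point with $g_0=1$, all $g_r$ are 1.

Let $D_0=2^{O(n)}$ bound the energy of the instance without $g_1,\dots,g_p$, over all labelings that respect the seeds. Choose $p=O(n)$ with $2^p\ge2^nD_0$. While $g_1,\dots,g_p$ are 0, the energy lies in $[D,D+D_0]$, where $D\ge\frac34n2^p$ is their total data cost. On rejection it stays there. On acceptance it ends at no more than $D_0+2^p\sqrt{n+1}=O(D/\sqrt n)$. The width is still constant and $N=O(n)$, so both claims follow. □

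## 4 One class

With a single class $S$, the cut class weight must keep growing for the run to continue. The alternating clock of Section 3 is then unavailable. One can still nest counters, but their scales must separate doubly exponentially.

### 4.1 Lower bound

**Theorem 2.** *Fix a rational $0\le\vartheta<1$. For all integers $q,d\ge1$, there is an instance of (1) with one discounted class of $m=6qd+2$ edges and $\theta=\vartheta w(S)$ on which the algorithm makes exactly $3((q+1)^d-1)$ moves. It lies on an 8-neighbor grid with $O(m^3)$ pixels, and its numbers have $O(2^d\log 2q)$ bits. Every minimum cut of the run is unique.*

*Proof.* **Construction.** For $1\le j\le d$, put

$$Q=32q,\qquad U_0=Q^{2^d-1},\qquad w_j=Q^{2^d-2^{d-j+1}},\qquad M_j=3q\sum_{i\le j}w_i,\qquad M_0=0.$$

Then $w_1=1$, and $w_j^2=QU_0w_{j-1}$ for $j\geq2$. Also $M_j\le4qw_j$, $M_{j-1}\le w_j/4$ and $M_d\le U_0/8$.

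Level $j$ has nodes $v_{j,1},\dots,v_{j,3q}$. All congruences below are modulo 3. The field of $v_{j,t}$ is $w_j(U_0-w_j-2\Theta_{j,t})$, where

$$\Theta_{j,t}=o_{j,t}+\sum_{i>j}\sum_{r=1}^q\Big(3w_iv_{i,3r}+U_0(v_{i,3r-1}-v_{i,3r})\Big),$$

$$o_{j,t}=\begin{cases}(t-1)w_j+M_{j-1}-\frac12&t\equiv1,\\ (t-\frac32)w_j&\text{otherwise.}\end{cases}$$

Nodes with $t\equiv1$ have load zero. The other nodes of level $j$ have load at most $2U_0M_{j-1}\le w_j^2/4$.

Each bit of level $j$ has an on-edge of weight $w_j$ in $S$. Add an edge of weight $U_0-2M_d$ between equal seeds. Add an edge between opposite seeds, with a weight such that $\theta$ is an integer and $Z=w(S)-\theta$ is a perfect square with $20U_0^3\le Z=O(U_0^3)$. Let $\Lambda=4Z^{3/2}$.

If a cut leaves class weight $U\le U_0$ uncut, the surcharge of an uncut edge of weight $w$ is

$$\frac14\int_0^w\!\!\int_0^{U-w}(Z-U+x+y)^{-3/2}\,dy\,dx .$$

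After multiplication by $\Lambda$, this is within $2U_0^3/Z\le0.1$ of $w(U-w)$. We take $H/\Lambda$ as the modular part and add data terms that cancel the base price of each on-edge to within $0.1/\Lambda$.

In the first cut an on-edge has price at least 1. This exceeds its base price plus the field and load divided by $\Lambda$. So all nodes start at 0.

**One step.** In *state* $(n_1,\dots,n_d)$, the first $n_j$ nodes of level $j$ are settled at 1 and the others at 0. A level is *empty* if $n_j=0$ and *full* if $n_j=3q$. Put $\zeta=\sum_jw_jn_j$, so that $U=U_0-2\zeta$.

By Lemma 2, raising a bit of $v_{j,t}$ changes $\Lambda$ times the price of the next cut by

$$\begin{cases}2w_j(\Theta_{j,t}-\zeta)&\text{if the node is now 0,}\\ -w_j(U_0-w_j-2\Theta_{j,t})&\text{if it is now 1,}\end{cases}$$

up to its load plus $0.2$. Here $\Theta_{j,t}$ is evaluated in the next cut. Suppose that the levels above $j$ are settled there with counts $n_i'$. We obtain two rules.

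- **Reset.** If $n'_i\equiv2$ for some $i>j$, then $\Theta_{j,t}\ge U_0-\frac12$, and level $j$ becomes empty.
- **No reset.** Otherwise $\Theta_{j,t}\le M_d\le U_0/8$, so nodes at 1 remain at 1. A node at 0 becomes 1 if $\zeta>\Theta_{j,t}$ and remains 0 if $\zeta<\Theta_{j,t}$, provided the gap is at least $\frac12$ for $t\equiv1$, or at least $w_j/4$ for other $t$.

**The run.** We show by induction that each state before the all-full state has an *active* level $j$ with the following properties:

- level $j$ is not full, and $n_i\equiv0$ for all $i>j$;
- the levels below $j$ are all empty if $n_j\equiv2$, and all full otherwise.

We also show that the move raises $n_j$ by one, empties the lower levels if $n_j+1\equiv2$, and changes nothing else. Initially level 1 is active.

Proceed downward from level $d$. At a level $i\ge j$, the higher levels are unchanged and cause no reset. With $\zeta_{<i}=\sum_{l<i}w_ln_l\in[0,M_{i-1}]$, we have

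$$\zeta-\Theta_{i,t}=w_in_i+\zeta_{<i}-o_{i,t}.$$

For $t\ge n_i+2$, this is at most $-\frac12$ if $t\equiv1$, and at most $-w_i/4$ otherwise. For $t=n_i+1\equiv1$, it equals $\frac12$ if all lower levels are full, and is at most $-\frac12$ if they are not. For $t=n_i+1\not\equiv1$, which forces $i=j$, it is at least $w_i/2$. So among the levels $i\ge j$, exactly the node $v_{j,n_j+1}$ changes.

Now consider the levels below $j$. If $n_j+1\equiv1$, they stay full. If $n_j+1\equiv2$, they are reset. If $n_j+1\equiv0$, they stay empty, because $\Theta_{i,t}\ge\zeta+w_j-\frac12\ge\zeta+w_i$. In the first two cases $j$ remains active. In the third, the lowest level that is not full becomes active. The all-full state is a fixed point by the second rule.

To fill level $j$ and the levels below it, the lower levels are filled $q+1$ times and level $j$ moves $3q$ times. Thus $T_j=(q+1)T_{j-1}+3q$ with $T_0=0$, which gives the stated count. The multigraph has $O(m)$ vertices and $O(m^2)$ edges, so Lemma 1 finishes the proof. □

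### 4.2 Upper bound

The squaring of scales in this construction is necessary.

**Theorem 3.** *Consider (1) on any graph, with one discounted class of $m$ edges, any integer threshold, and $w(S)<2^L$. The number of moves is*

$$O\big(m^4L\,(m+1)^{\lceil\log_2L\rceil}\big).$$

*Proof.* Write $W^*=w(S)$ and $W_t=w(B_t\cap S)$. For integers $y\geq1$, let $\delta(y)=2G(y)-G(y-1)-G(y+1)$. This is zero for $y\le\theta$, and within constant factors of $(y-\theta)^{-3/2}$ for $y>\theta$. At cut class weight $W$, an uncut class edge of weight $w$ has surcharge

$$c(W,w)=G(W+w)-G(W)-G(W^*)+G(W^*-w)=\sum_{i=0}^{w-1}\ \sum_{j=1}^{W^*-W-w}\delta(W+i+j).\tag{4}$$

As a function of $w\in\{0,\dots,W^*-W\}$, it is concave, symmetric and zero at both ends. For $W\le W'\le W^*-w$,

$$c(W,w)-c(W',w)=\sum_{i=0}^{w-1}\ \sum_{j=1}^{W'-W}\delta(W+i+j)\ge0.\tag{5}$$

Suppose that $W_{t+1}\le W_t$. When the reference changes from $B_t$ to $B_{t+1}$, no price inside $B_{t+1}$ rises and no price outside it falls. So $B_{t+1}$ is a fixed point. We discard the last move. Every remaining move then raises $W_t$, and in particular some class edge enters the cut.

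**Phases.** Call $\theta$, $W^*$ and the numbers $W^*-w_e$ for $e\in S$ *special*. A dyadic interval $[u,u+b)\subseteq[0,2^L)$ is *good* if $[u-b,u+3b]$ contains no special number. Only $O(m)$ intervals of each length are not good. Hence the maximal good intervals and the remaining singletons partition the integers of $[0,2^L)$ into $O(mL)$ parts.

A *phase* consists of the moves $t$ with $W_t$ in one part. A singleton accounts for at most one move, so fix a nonempty phase with a good interval $[u,u+b)$.

We have $W^*>u+3b$. An edge that enters during the phase satisfies $W^*-w_e\ge u$, and hence $W^*-w_e>u+3b$. Let $\Delta$ be the maximum of $\delta$ on $(u,u+3b]$. Since $\theta\notin[u-b,u+3b]$, there is an absolute constant $\Gamma>1$ with $\delta\ge\Delta/\Gamma$ on $(u,u+3b]$. By (4),

$$c(u+b,w)\ge wb\Delta/\Gamma\qquad(w\le b).\tag{6}$$

**Repeated entries.** Consider a *window* of consecutive moves $t,\dots,t'$ of the phase, with $t'>t$. The choice of $B_{t+1}$ gives

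$$a(B_{t+1})+c_{B_t}(B_{t+1})\le a(B_{t'+1})+c_{B_t}(B_{t'+1}).$$

For $t<i\le t'$, the cut $B_i$ is not a fixed point, so $a(B_{i+1})+c_{B_i}(B_{i+1})<a(B_i)$. Adding these inequalities yields

$$\sum_{i=t}^{t'}c_{B_i}(B_{i+1})<c_{B_t}(B_{t'+1}).$$

Let $n_e$ be the number of times $e$ enters in the window, and sum over the class edges with $n_e\ge1$. The left side is at least $\sum_en_e\,c(W_{t'},w_e)$, and the right side is at most $\sum_ec(W_t,w_e)$. Therefore

$$\sum_e(n_e-1)\,c(u+b,w_e)<\sum_e\big(c(W_t,w_e)-c(W_{t'},w_e)\big).\tag{7}$$

Define $\omega_k=b\,2^{-2^k}/(\Gamma m^2)$, so that $\omega_{k+1}=\Gamma m^2\omega_k^2/b$.

**Heavy edges.** Apply (7) to the whole phase, if it has at least two moves. By (4), (5) and (6), each term on the right is at most

$$\sum_{i=0}^{w_e-1}\sum_{j=1}^{b}\delta(u+i+j)\le c(u,b)\le c(u+b,b)+b^2\Delta\le(\Gamma+1)\,c(u+b,b).$$

The first inequality exchanges the roles of the two indices and uses $w_e\le W^*-u-b$. Since (7) is strict, $c(u+b,b)>0$. Concavity and symmetry give $c(u+b,w_e)\ge\min\{1,w_e/b\}\,c(u+b,b)$. It follows that

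$$\sum_{w_e>\omega_0}(n_e-1)<2\Gamma(\Gamma+1)m^3.$$

Thus only $O(m^3)$ moves of the phase bring in a class edge heavier than $\omega_0$.

**Light edges.** Let $T_k$ be the greatest length of a window in which all entering class edges weigh at most $\omega_k$. In such a window, $W_{t'}-W_t\le m\omega_k$. By (5), the right side of (7) is at most $m^2\omega_k^2\Delta$.

If $e$ enters twice, then (6) and (7) give $w_eb\Delta/\Gamma<m^2\omega_k^2\Delta$. This forces $\Delta>0$ and $w_e<\omega_{k+1}$. So at most $m$ moves of the window bring in a class edge heavier than $\omega_{k+1}$. Deleting them gives

$$T_k+1\le(m+1)(T_{k+1}+1).$$

For $k=\lceil\log_2L\rceil$ we have $\omega_k<1$, and so $T_k=0$. Each phase therefore has $O(m^3(m+1)^{\lceil\log_2L\rceil})$ moves. □

To compare the bounds, let $L=m^{\Theta(1)}$. In Theorem 2, take $d=\log_2L-\log_2\log_2m-O(1)$ and $q=\lfloor(m-2)/(6d)\rfloor$. Together, the two theorems show that the worst case for at most $m$ class edges of total weight below $2^L$ is

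$$m^{(1\pm o(1))\log_2L}.$$

## 5 Improvement via a cumulative reference set

In both constructions, edges leave the reference set and later pay to enter again. A small change rules this out. Let $S$ be the union of the classes and $m=|S|$.

> **Algorithm 1: Cumulative bound minimization**
>
> Let $C_1$ be a minimum cut for $a+c_\emptyset$, and set $R_1=C_1$.
>
> For $t=1,2,\dots$:
> 1. Find a minimum cut $C_{t+1}$ for $a+c_{R_t}$.
> 2. If $C_{t+1}\cap S\subseteq R_t$, return $C_{t+1}$.
> 3. Otherwise set $R_{t+1}=R_t\cup C_{t+1}$.

**Theorem 4.** *Let $E(C)=\mu(C)+f(C\cap S)$ for any normalized monotone submodular $f$. Algorithm 1 computes at most $m+2$ minimum cuts. It returns a fixed point $C$ of the original iteration with $E(C)\le E(C_1)$.*

*Proof.* Every round that does not return adds an edge of $S$ to the reference set, which gives the count.

The function $\tilde E=E-a$ is monotone and submodular (cf. [10]), and its marginals are the surcharges. Put $\Phi_t=a(C_t)+\tilde E(R_t)$. Submodularity, the choice of $C_{t+1}$, and $c_{R_t}(C_t)=0$ give

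$$\Phi_{t+1}\le a(C_{t+1})+c_{R_t}(C_{t+1})+\tilde E(R_t)\le a(C_t)+\tilde E(R_t)=\Phi_t,$$

where $R_{t+1}=R_t\cup C_{t+1}$ also in the last round. By monotonicity, $E(C_t)\le\Phi_t\le\Phi_1=E(C_1)$ for all $t$.

Let $C=C_{t+1}$ be returned. Since $C\cap S\subseteq R_t$, submodularity gives $c_C\ge c_{R_t}$ on every edge. For every cut $A$,

$$a(A)+c_C(A)\ge a(A)+c_{R_t}(A)\ge a(C)=a(C)+c_C(C).$$

So $C$ is a fixed point. □

The guarantees of [2, Lemma 1] and [4, Theorem 5.9] are proved for the first cut, so they carry over. The count is tight for Algorithm 1 up to a constant factor. In Theorem 2 with $d=1$, no class edge ever leaves the cut, and both algorithms change the cut $(m-2)/2$ times.

## 6 Discussion

### 6.1 Scope

Our instances have exponentially large weights and classes of our choosing. They do not arise from the contrast formula and the clustering used in [2], and they are consistent with the fast convergence seen in experiments. The lower bounds on running time apply to any list of initial reference sets that contains $\emptyset$. We make no claim for lists that omit it. Finally, Algorithm 1 may return a different fixed point from the original method, and we do not claim that its energy is always as low.

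### 6.2 Related ideas

Encoding circuits in cuts by geometrically decreasing weights goes back to work on local search [12]. Predicting the outcome of an iterative method is known to be PSPACE-hard for simplex pivoting rules [13, 14] and for $k$-means [15], which also has exponentially long runs in the plane [16]. From [14] we borrow the plan of iterating a circuit between two registers under a clock. Here the weights must be arranged differently, because each step minimizes over all labelings and the timing must pass through just two class weights.

The thresholds in Section 4.1 are in the spirit of Carstensen's parametric examples [17], except that our parameter is moved by the algorithm itself. Growing reference sets occur automatically in unconstrained minimization [4, Theorem 5.3], and Algorithm 1 imposes this behavior under constraints. For differences of submodular functions, even finding a local minimum is PLS-complete [18]. Theorem 4 shows that our hardness has another source: a fixed point is easy to find, although the particular one reached by the original method is not.

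## 7 Conclusion

For thresholded square-root discounts and the empty initial reference set, iterative bound minimization is quasi-polynomial in the worst case with one discounted class, and exponential with two. Retaining earlier cuts in the reference set reduces the number of graph cuts to linear and preserves the fixed-point property and the approximation guarantee. It remains open whether superpolynomial runs survive random perturbation of the weights.
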